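# The Exact Cost of an Unknown Gradient Scale: Matching Bounds on Every Convex Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Shihab and Habib measure the cost of adaptivity by a slice-normalized minimax ratio. For an unknown gradient bound in online convex optimization, they show that this ratio is $\Theta(1)$. We determine its asymptotics through the first nontrivial term, on every compact convex domain in $\mathbb R^d$. With horizon $T$ and no information about the scale, the cost is $1+(\kappa_{\mathcal K}+o(1))/\sqrt T$. The constant is given by an explicit variational formula. It is smallest for Euclidean balls of dimension at least two, where it is about $0.168$, and largest for segments, where it is about $0.268$. If the scale is known within a factor $\rho$ with $1\ll\rho\ll\sqrt T$, the cost is $1+(\kappa_0+o(1))\rho/T$, where $\kappa_0\approx0.0876$ is the same for all domains. We also determine the crossover at $\rho\asymp\sqrt T$. Running the oracle's minimax strategy with the largest gradient norm seen so far is suboptimal, already on the ball. As a consequence we obtain the best constant, up to $o(1)$, in the inequality bounding the expected norm of a martingale by its expected largest increment.

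## 1 Introduction

An online learner is usually tuned to a bound $G$ on its gradients. Scale-free algorithms dispense with this bound and retain regret of order $GD\sqrt T$ on a domain of diameter $D$. For this reason Shihab and Habib (2026) use gradient scale as their example of free adaptation. They derive a cost of $\Theta(1)$ from a scaling symmetry and leave the constant unspecified.

Their definition allows a sharper question. Its numerator is optimized over all learners, and its denominator is the exact minimax regret of an oracle that knows $G$. The ratio therefore depends only on the domain, the horizon, and the range of possible scales. Does the symmetry make it equal to one? If not, how large is the excess, and which domains suffer most?

We show that an excess remains on every domain, and we compute it. The loss occurs in the first $O(\sqrt T)$ rounds. Suppose the adversary repeats one gradient. The learner must follow this trend, since the scale seen so far may be the true one. But following the trend exposes it to a much larger gradient in the opposite direction. Its compensation is that the adversary has then wasted several rounds at a small scale. On every domain, the oracle's strategy initially accumulates exposure twice as fast as compensation.

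The matching learner spreads its exposure differently. It follows an early trend more aggressively than the oracle, and uses the resulting gains to act more cautiously later.

The proof has to work on domains whose minimax regret $R_T$ has no known closed form. The main tool is a local square-root law. It identifies $R_{n+t}-R_n$ whenever $1\ll t\ll n$, a resolution much finer than that of the central limit theorem.

## 2 Setup and Related Work

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter $D>0$ and support function $h(S)=\max_{u\in\mathcal K}\langle u,S\rangle$. Norms are Euclidean, and $B$ is the closed unit ball. In round $t$ the learner plays $x_t\in\mathcal K$ and then sees $g_t$, the negative of the loss vector. With $S_t=g_1+\dots+g_t$,

$$\operatorname{Reg}_T=h(S_T)-\sum_{t=1}^T\langle x_t,g_t\rangle .$$

Slice $G$ consists of the sequences with $\max_t\|g_t\|\le G$. Its minimax regret is $R_T^\star(G)$.

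**Definition 1 (Cost of an unknown scale; Shihab and Habib 2026).** For $\rho=G_{\max}/G_{\min}$, let

$$\mathcal C_T(\rho)=\inf_A\ \sup_{G\in[G_{\min},G_{\max}]}\ \frac{\sup_{\max_t\|g_t\|\le G}\mathbb E\operatorname{Reg}_T}{R^\star_T(G)} .$$

The learner $A$ knows $\mathcal K$, $T$, and the range. In $\mathcal C_T(\infty)$ the supremum runs over all $G>0$.

By rescaling, we take a finite range to be $[1,\rho]$. Replacing each move by its expectation shows that deterministic learners suffice. Regret is unchanged when $\mathcal K$ is translated, so we assume $0\in\mathcal K$. In asymptotic statements $\mathcal K$ is fixed.

### 2.1 The oracle value

For a finite convex function $f$, define

$$Pf(S)=\min_{x\in\mathbb R^d}\max_{g\in B}\{f(S+g)-\langle x,g\rangle\}=\max_{\xi\in B,\ \mathbb E\xi=0}\mathbb Ef(S+\xi). \tag{1}$$

Both expressions equal the least concave majorant of $f(S+\cdot)$ on $B$, evaluated at zero. The last maximum is attained by a finitely supported $\xi$. The function $Pf$ is convex, and $Pf\ge f$.

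A *unit martingale* starts at zero and has increments in $B$. Its filtration is arbitrary. Iterating (1) gives $P^nf(S)=\max\mathbb Ef(S+M_n)$ over unit martingales. Set

$$V_n=P^nh,\qquad R_n=V_n(0).$$

For $f=V_n$, the minimum in (1) is attained in $\mathcal K$ (Lemma 8). Backward induction then gives $R^\star_T(G)=GR_T$.

Appendix A shows that $\Phi(z)=\lim_nV_n(\sqrt n\,z)/\sqrt n$ exists and has a Lipschitz gradient. Write $a=\Phi(0)$, so that $R_n\sim a\sqrt n$. The domain enters our results through the profile

$$\psi_{\mathcal K}(s)=\frac1a\max_{\|z\|=s}\{\Phi(z)-\Phi(0)-\langle\nabla\Phi(0),z\rangle\}.$$

### 2.2 Related Work

Constant-factor adaptation to scale is provided by AdaGrad and scale-free regularization (Duchi, Hazan, and Singer 2011; Orabona and Pál 2015). The closest upper-bound technique is the clipping reduction of Cutkosky (2019), which loses an additive $O(GD)$ on a bounded domain. It was developed further by Mhammedi, Koolen, and van Erven (2019) and by Mhammedi and Koolen (2020), and it parallels the martingale decomposition of Davis (1970). Grand-Clément, Kwon, and Orabona (2026) give a recent method for an unknown gradient bound. Proposition 3 below applies the running-maximum idea behind clipping to the minimax potential.

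The lower bounds of Cutkosky and Boahen (2017) and Mhammedi and Koolen (2020) concern unbounded domains. We take from that line of work the idea of a steady gradient followed by a large reversal. To our knowledge, no earlier result determines the excess over the exact oracle regret on a bounded domain.

The minimax game on the ball was solved by Abernethy et al. (2008); see also McMahan and Orabona (2014). The connection between regret and martingales is developed by Abernethy et al. (2009) and Rakhlin and Sridharan (2017). For an unknown *horizon*, the loss can be a constant factor (Luo and Schapire 2014; Harvey et al. 2020). Our proofs use Peng's central limit theorem and the projection reduction of Cutkosky and Orabona (2018), in the form given by Cutkosky (2020).

The contributions here are Theorems 2, 4, 5, and 6 and their consequences.

### 2.3 Two General Principles

The first principle says when a potential designed for one scale survives changes of scale. We use the convention $1/\infty=0$.

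**Theorem 1 (Potentials under a change of scale).** Let $v=1/\rho$ and $c\ge0$. Let $U_0,\dots,U_T$ be finite convex functions with $U_T=h$ and $U_0(0)\le c$. Suppose that for each $t\le T$ and each $\|S\|\le t-1$, some $x\in\mathbb R^d$ satisfies both

$$U_t(S+g)-\langle x,g\rangle\le U_{t-1}(S)\qquad\text{for all }g\in B, \tag{2}$$

$$U_t(vS+e)-\langle x,e\rangle\le vU_{t-1}(S)+(1-v)c\qquad\text{for all }\|e\|=1. \tag{3}$$

Then $\mathcal C_T(\rho)\le c/R_T$.

Proof in Appendix B.

The second principle measures what a small number of rounds is worth to the adversary.

**Theorem 2 (Local square-root law).** If $t\to\infty$ and $t/n\to0$, then

$$R_{n+t}-R_n\ \sim\ \sup_S\{V_{n+t}(S)-V_n(S)\}\ \sim\ \frac{at}{2\sqrt n}.$$

Proof in Appendix A.

The hypothesis $t\to\infty$ cannot be removed, because a segment has $R_{2j-1}=R_{2j}$.

## 3 Three Ranges and Matching Bounds

Table 1 collects the results.

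| Range of scales | Asymptotic value of $\mathcal C_T(\rho)-1$ | Dependence on the domain |
|---|---|---|
| $1\ll\rho\ll\sqrt T$ | $\kappa_0\,\rho/T$ | None |
| $\rho\sim r\sqrt T$ | $\kappa(\psi_{\mathcal K},r)/\sqrt T$ | Through $\psi_{\mathcal K}$ |
| $\rho\gg\sqrt T$, including $\rho=\infty$ | $\kappa_{\mathcal K}/\sqrt T$ | Between the ball and the segment |

*Table 1: The excess cost of an unknown gradient scale. In each row the upper and lower constants agree.*

We begin with a bound that is uniform over domains and dimensions.

**Proposition 3 (Finite-horizon bound).** For all $\mathcal K$, $T\ge1$, and $\rho\in[1,\infty]$,

$$1\le\mathcal C_T(\rho)\le1+\min\{3/\sqrt T,\ 70\rho/T\}.$$

Proof in Appendix B.

All the sharp constants come from one family of curves. For $r\in(0,\infty]$, let

$$w_k(s)=\int_0^se^{(s-u)/r}\Big(k+\frac u2\Big)du,\qquad\text{so that}\qquad w_k'=k+\frac s2+\frac{w_k}r. \tag{4}$$

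Let $\kappa(\psi,r)$ be the least $k$ for which $w_k\ge\psi$ on $[0,\infty)$. Evaluating the integral gives

$$\kappa(\psi,r)=\sup_{s>0}\frac{\psi(s)+rs/2}{r(e^{s/r}-1)}-\frac r2\quad(r<\infty),\qquad \kappa(\psi,\infty)=\sup_{s>0}\Big\{\frac{\psi(s)}s-\frac s4\Big\}.$$

In rescaled units, $\psi(s)$ is the gain that the learner must collect from a trend of length $s$ to be competitive at the small scale. The value $w_k(s)$ is the most it can collect while keeping its excess regret below $k$ at the large scale.

### 3.1 A narrow range: a universal constant

**Theorem 4 (Domain-independent cost).** If $\rho\to\infty$ and $\rho/\sqrt T\to0$, then on every domain

$$\mathcal C_T(\rho)=1+(\kappa_0+o(1))\frac\rho T,\qquad \kappa_0=\frac12\Big(\max_{s>0}\frac{s+s^2}{e^s-1}-1\Big)\approx0.0876 .$$

Proof in Appendix D.

By Theorem 2, knowing the scale only within a factor $\rho$ costs as much as lengthening the oracle's game by about $0.175\rho$ rounds.

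### 3.2 Critical and wide ranges: a variational formula

**Theorem 5 (Crossover and saturation).** If $T\to\infty$ and $\rho/\sqrt T\to r\in(0,\infty]$, where $\rho=\infty$ is allowed, then

$$\mathcal C_T(\rho)=1+\frac{\kappa(\psi_{\mathcal K},r)+o(1)}{\sqrt T}.$$

Proof in Appendix D.

Write $\kappa_{\mathcal K}=\kappa(\psi_{\mathcal K},\infty)$. The best regret guarantee without any knowledge of $G$ is thus $G(R_T+a\kappa_{\mathcal K}+o(1))$.

The lower bounds in Theorems 4 and 5 use only two slices. For the upper bounds, the learner begins by playing a short minimax game. Its terminal payoff is the maximum of the oracle value and a slightly lowered, rescaled copy of $w_\kappa$. Afterwards the learner uses the oracle potential.

### 3.3 Extremal domains: the ball and the segment

**Theorem 6 (Extremal profiles).** For every domain and every $s\ge0$,

$$\sqrt{1+s^2}-1\ \le\ \psi_{\mathcal K}(s)\ \le\ s\int_0^s\frac{1-e^{-u^2/2}}{u^2}\,du .$$

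Balls of dimension at least two attain the lower bound, and segments attain the upper bound. Hence $\kappa(\psi_{\mathcal K},r)$ is positive for every $r$, is minimized by these balls, and is maximized by segments. In particular $\kappa_{\rm ball}\le\kappa_{\mathcal K}\le\kappa_{\rm seg}$, where

$$\kappa_{\rm ball}=\max_{s>0}\Big\{\frac{\sqrt{1+s^2}-1}s-\frac s4\Big\}\approx0.168,$$

$$\kappa_{\rm seg}=\max_{s>0}\int_0^s\Big(\frac{1-e^{-u^2/2}}{u^2}-\frac14\Big)du\approx0.268 .$$

Proof in Appendix C.

The two maximizers solve $s^2=(7-\sqrt{17})/2$ and $1-e^{-s^2/2}=s^2/4$, respectively.

## 4 Two Consequences

### 4.1 Plugging in the running maximum is suboptimal

On the unit ball with $d\ge2$, we have $V_n(S)=\sqrt{\|S\|^2+n}$. The oracle plays

$$x_{t+1}=\frac{S_t}{\sqrt{\|S_t\|^2+(T-t)G^2}}.$$

Consider the learner that replaces $G$ by $\max_{i\le t}\|g_i\|$. Show it a unit vector $e$ for $m=\lfloor s\sqrt T\rfloor$ rounds, then $-Ge$, and then continue optimally at scale $G$. As $G\to\infty$, its regret divided by $G$ is asymptotically at least

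$$\frac m{\sqrt{m^2+T-m}}+\sqrt{T-m}=\sqrt T+\frac s{\sqrt{1+s^2}}-\frac s2+o(1).$$

At $s=3/4$ the excess is $0.225$, which exceeds $\kappa_{\rm ball}$.

### 4.2 A sharp martingale inequality

**Corollary 7 (Largest increment).** Let $c_{T,d}$ be the least constant such that every $\mathbb R^d$-valued martingale with $M_0=0$ satisfies

$$\mathbb E\|M_T\|\le c_{T,d}\,\mathbb E\max_{t\le T}\|M_t-M_{t-1}\| .$$

Then $c_{T,1}=\sqrt{2/\pi}\,(\sqrt T+\kappa_{\rm seg})+o(1)$, and $c_{T,d}=\sqrt T+\kappa_{\rm ball}+o(1)$ for each $d\ge2$.

Proof in Appendix D.

## 5 Discussion and Conclusion

An unknown gradient scale leaves the leading constant of minimax regret unchanged. It does add a term of exact order $GD$, on every domain. Prior information reduces this term only if it locates the scale within a factor $O(\sqrt T)$. Well below that threshold, the relative cost no longer depends on the geometry.

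The results assume a known horizon and the Euclidean gradient norm. The error terms in Theorems 4 and 5 may depend on the domain, whereas Proposition 3 is uniform. For bounded $\rho$ we prove an excess of $O(1/T)$ and do not identify its constant.

## Appendix A: The Oracle Value

Each $V_n$ is convex and satisfies $V_n(S+y)\le V_n(S)+h(y)$. It is therefore $D$-Lipschitz, and its subgradients lie in $\mathcal K$.

A unit martingale has $\mathbb E\|M_n\|^2\le n$ and $\mathbb E\|M_n\|^4\le3n^2$. The second bound follows from $\mathbb E\|M_{j+1}\|^4\le\mathbb E\|M_j\|^4+6j+1$. Moreover,

$$D\sqrt{n/8}\le R_n\le D\sqrt n. \tag{5}$$

The upper bound follows from the second moment. For the lower bound, take independent random signs along a diameter. A sum of $n$ such signs has mean absolute value at least $\sqrt{n/2}$ (Szarek 1976).

**Lemma 8 (Projection).** Let $C$ be compact and convex with support function $h_C$. Let $x$ be the projection of $y$ onto $C$. For each $g$ there is $\tilde g$ with $\|\tilde g\|\le\|g\|$ and

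$$h_C(g-\tilde g)-\langle x,g\rangle\le-\langle y,\tilde g\rangle .$$

Consequently:

1. If $f(S+g)-f(S+g')\le h_C(g-g')$ for all $g,g'\in B$, the minimum in (1) is attained in $C$.
2. Allowing moves outside $\mathcal K$ does not change $\mathcal C_T(\rho)$.

*Proof.* If $y\in C$, take $\tilde g=g$. Otherwise let $u=(y-x)/\|y-x\|$ and $\tilde g=g-\langle g,u\rangle_+u$. Then $h_C(g-\tilde g)=\langle x,g-\tilde g\rangle$ and $\langle y-x,\tilde g\rangle\le0$, which give the inequality.

In part 1 we obtain $f(S+g)-\langle x,g\rangle\le f(S+\tilde g)-\langle y,\tilde g\rangle$. So the projection of a minimizer is a minimizer.

In part 2, play the projections of the unconstrained learner's moves and give it the feedback $\tilde g_t$. Since $h(\sum g_t)\le h(\sum\tilde g_t)+\sum h(g_t-\tilde g_t)$, the resulting regret is at most that learner's regret on $(\tilde g_t)$. This sequence belongs to every slice that contains $(g_t)$. ∎

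**Lemma 9 (One round and curvature).** Let $\delta_n=2D/\sqrt{n+1}$. For all $n\ge0$, $g\in B$, $y\in\mathbb R^d$, and $p\in\partial V_n(S)$,

$$0\le V_{n+1}-V_n\le\delta_n,\qquad V_n(S+g)+V_n(S-g)-2V_n(S)\le2\delta_n, \tag{6}$$

$$0\le V_n(S+y)-V_n(S)-\langle p,y\rangle\le2\delta_n(1+\|y\|)^2. \tag{7}$$

*Proof.* For $n=0$ the first bound follows from the Lipschitz property. For $n\ge1$, take a unit martingale with $n+1$ steps. Let $M^{(j)}$ be its terminal value with increment $j$ omitted. This is the terminal value of an $n$-step unit martingale. Since $M_{n+1}$ is the average of the vectors $(1+1/n)M^{(j)}$, sublinearity of $h$ gives

$$\mathbb Eh(S+M_{n+1})\le\frac1{n+1}\sum_j\mathbb E\Big[h(S+M^{(j)})+\frac{h(M^{(j)})}n\Big]\le V_n(S)+\frac{R_n}n .$$

Now use (5). The second bound in (6) follows by taking $\xi=\pm g$ in (1).

For (7) with $y\ne0$, let $m=\lceil\|y\|\rceil$ and $\phi(j)=V_n(S+jy/m)-V_n(S)-j\langle p,y\rangle/m$. Then $\phi\ge0=\phi(0)$, so (6) gives $\phi(j)-\phi(j-1)\le2j\delta_n$. Hence $\phi(m)\le m(m+1)\delta_n$. ∎

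**The limit theorem.** Put $\mathcal E_b(f)=\sup\mathbb Ef(M_b/\sqrt b)$, the supremum running over unit martingales. We use the following case of the central limit theorem of Peng (2019, Chapter 2):

> For every bounded Lipschitz $f:\mathbb R^d\to\mathbb R$, the sequence $\mathcal E_b(f)$ converges as $b\to\infty$.

It is the theorem for i.i.d. vectors under the sublinear expectation generated by all mean-zero laws on $B$.

Let $\mathcal F$ be the class of convex $f$ with $0\le f(z)\le(1+\|z\|)^2$. By the fourth-moment bound, multiplying by a Lipschitz cutoff at a large radius changes $\mathcal E_b(f)$ by an amount that is small uniformly in $b$ and $f\in\mathcal F$. The truncated class is totally bounded in the supremum norm by Arzelà–Ascoli, and each $\mathcal E_b$ is $1$-Lipschitz in that norm. Therefore

$$\omega(b):=\sup_{b',b''\ge b}\ \sup_{f\in\mathcal F}|\mathcal E_{b'}(f)-\mathcal E_{b''}(f)|\longrightarrow0. \tag{8}$$

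In particular $\Phi(z)=\lim_n\mathcal E_n(h(z+\cdot))$ exists, and the convergence is locally uniform. By (7),

$$\Phi(z+y)+\Phi(z-y)-2\Phi(z)\le8D\|y\|^2.$$

A convex function with this property has a Lipschitz gradient.

**Proof of Theorem 2.** The idea is to exchange the length of one block of rounds for its step size, and then to average over the position of the block.

Let $b'/b\in[1/2,2]$ and $\lambda=\sqrt{b'/b}$. For $p\in\partial V_m(S)$, inequality (7) shows that

$$z\mapsto\frac{V_m(S+\sqrt{b'}z)-V_m(S)-\sqrt{b'}\langle p,z\rangle}{2\delta_mb'}$$

belongs to $\mathcal F$. By (8), every unit martingale then satisfies

$$\mathbb EV_m(S+\lambda M_b)\le V_{m+b'}(S)+2\delta_mb'\,\omega(b/2). \tag{9}$$

Take a unit martingale with $\nu$ steps, where $b\to\infty$ and $b/\nu\to0$. Let $J=\lfloor\nu/b\rfloor-1$. Let $\Delta_1,\dots,\Delta_J$ be its increments over the first $J$ blocks of length $b$. Let $L$ be the remaining increment, which spans between $b$ and $2b$ steps. With $\eta=(\lambda-1)/J$,

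$$S+(1+\eta)M_\nu=\frac1J\sum_{j=1}^J\{S+M_\nu+(\lambda-1)\Delta_j\}+\eta L .$$

For the $j$th term, condition at the end of block $j$, apply (9) conditionally at its start, and then bound the earlier steps by (1). This gives

$$\mathbb Eh(S+M_\nu+(\lambda-1)\Delta_j)\le V_{\nu+b'-b}(S)+2\delta_{\nu-jb}\,b'\,\omega(b/2).$$

The average of $\delta_{\nu-jb}$ over $j$ is at most $4D/\sqrt{Jb}$. Also $\mathbb Eh(\eta L)\le|\eta|D\sqrt{2b}=o(b/\sqrt\nu)$. Sublinearity of $h$ now yields, uniformly in $S$ and $M$,

$$\mathbb Eh(S+(1+\eta)M_\nu)\le V_{\nu+b'-b}(S)+o(b/\sqrt\nu). \tag{10}$$

Fix an integer $q\ge2$ and put $b=qt$. First take $\nu=n$, $b'=b+t$, and $S=0$. Maximizing (10) over $M$ gives

$$R_{n+t}-R_n\ge\eta R_n-o(t/\sqrt n)=\{q(\sqrt{1+1/q}-1)+o(1)\}\frac{at}{\sqrt n}.$$

Next take $\nu=n+t$ and $b'=b-t$, so that $\eta<0$. Since $h(S+M_\nu)\le h(S+(1+\eta)M_\nu)+|\eta|h(M_\nu)$, we get, uniformly in $S$,

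$$V_{n+t}(S)-V_n(S)\le\{q(1-\sqrt{1-1/q})+o(1)\}\frac{at}{\sqrt n}.$$

Both coefficients tend to $1/2$ as $q\to\infty$. ∎

## Appendix B: Changes of Scale

**Proof of Theorem 1.** By Lemma 8 the moves may be unconstrained. Put $G_0=1$ if $\rho<\infty$ and $G_0=0$ otherwise. Let $G_t=\max\{G_{t-1},\|g_t\|\}$. In round $t$, play the point $x$ supplied for $S=S_{t-1}/G_{t-1}$, reading $0/0$ as $0$. We claim that

$$G_tU_t(S_t/G_t)-\langle x,g_t\rangle\le G_{t-1}U_{t-1}(S)+c(G_t-G_{t-1}).$$

If $G_t=G_{t-1}$, this follows from (2). Otherwise $e=g_t/G_t$ is a unit vector, and the claim is (3) with $v$ replaced by $v'=G_{t-1}/G_t\in[v,1]$. The difference between the two sides of that inequality is convex in $v'$. It is nonpositive at $v'=v$ by (3), and at $v'=1$ by (2). This proves the claim.

Summing over $t$ gives $\operatorname{Reg}_T\le G_0U_0(0)+c(G_T-G_0)\le cG_T$. On slice $G$ we have $G_T\le G$. ∎

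**Lemma 10 (The oracle potential).** Let $n=T-t$, $U_t=V_n$, and $U_{t-1}\ge V_{n+1}$. Conditions (2) and (3) can be met in round $t$ whenever

$$c\ge\max\big\{R_T,\ R_n+D\min(1,24\rho/\sqrt T)\big\}.$$

*Proof.* Let $x\in\mathcal K$ attain the minimum defining $PV_n(S)$. Then (2) holds, which also settles the case $\rho=1$. Convexity and $V_n(e)\le R_n+h(e)$ give

$$V_n(vS+e)-\langle x,e\rangle\le vV_{n+1}(S)+(1-v)(R_n+D).$$

For $1<\rho<\infty$ there is a second bound. Let $\phi(u)=V_n(S+ue)-u\langle x,e\rangle-V_{n+1}(S)$. Then $\phi(1)\le0$ and $\phi(0)\ge-\delta_n$. By (6), $\phi(j)\le(j^2-1)\delta_n$ for integers $j\ge1$. Convexity between $1$ and $\lceil\rho\rceil$ gives $\phi(\rho)\le3\rho(\rho-1)\delta_n$. Writing $vS+e=v(S+\rho e)+(1-v)\cdot0$, we obtain

$$V_n(vS+e)-\langle x,e\rangle\le vV_{n+1}(S)+(1-v)(R_n+3\rho\delta_n).$$

Thus $c\ge R_n+\min(D,3\rho\delta_n)$ suffices for (3). If $n+1\le T/16$, then $R_n+D\le D\sqrt{2(n+1)}\le R_T$ by (5). Otherwise $\delta_n\le8D/\sqrt T$. ∎

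**Proof of Proposition 3.** The lower bound holds by definition. For the upper bound, apply Theorem 1 and Lemma 10 with $U_t=V_{T-t}$ and $c=R_T+D\min(1,24\rho/\sqrt T)$. Then use (5). ∎

## Appendix C: The Profile

Throughout this appendix $Z$ is standard normal.

**Proof of Theorem 6.** Translate $\mathcal K$ so that $\nabla\Phi(0)=0$.

*Upper bound.* Fix a unit vector $e$. Random signs along $e$ and the ordinary central limit theorem give

$$\mathbb E\Phi(z+\sqrt\tau Ze)\le\lim_n\frac{V_{n+\lfloor\tau n\rfloor}(\sqrt n\,z)}{\sqrt n}=\sqrt{1+\tau}\,\Phi\Big(\frac z{\sqrt{1+\tau}}\Big).$$

Let $\phi(s)=\Phi(se)/a$ and $Q=\phi-s\phi'$. Since $\phi'$ is Lipschitz, letting $\tau\downarrow0$ gives $\phi''\le Q$ almost everywhere. Thus $Q'=-s\phi''\ge-sQ$ for almost every $s\ge0$. As $Q(0)=1$, we get $Q(s)\ge e^{-s^2/2}$. Integrating the identity $((\phi-1)/s)'=(1-Q)/s^2$ proves the bound.

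*Lower bound.* Fix $s,\theta>0$. By locally uniform convergence and the Lipschitz property, there is $C$ such that

$$V_m(S)\le(a+a\psi_{\mathcal K}(s)+\theta)\sqrt m+C\quad\text{whenever }m\ge0\text{ and }0\le\|S\|-s\sqrt m\le s+1 .$$

Let $M$ be a unit martingale that attains (1) at every step, so that $V_{n-t}(M_t)$ is a martingale. Let $\sigma\le n$ be the first $t$ with $\|M_t\|\ge s\sqrt{n-t}$. The overshoot at $\sigma$ is at most $s+1$. Also

$$s^2\,\mathbb E(n-\sigma)\le\mathbb E\|M_\sigma\|^2\le\mathbb E\sigma,$$

so $\mathbb E(n-\sigma)\le n/(1+s^2)$. Optional stopping and Jensen's inequality give

$$R_n=\mathbb EV_{n-\sigma}(M_\sigma)\le(a+a\psi_{\mathcal K}(s)+\theta)\sqrt{n/(1+s^2)}+C .$$

Divide by $\sqrt n$, let $n\to\infty$, and let $\theta\downarrow0$.

*Equality.* On the unit ball, Jensen's inequality gives $V_n(S)\le\sqrt{\|S\|^2+n}$. For $d\ge2$, randomly signed unit steps orthogonal to the current position attain this value. Hence $\Phi(z)=\sqrt{1+\|z\|^2}$.

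On the segment $[-e,e]$, convexity makes random signs along $e$ optimal. Hence $\Phi(z)=\mathbb E|\langle z,e\rangle+Z|$, for which $Q(s)=e^{-s^2/2}$.

Finally, $\kappa(\psi,r)$ is monotone in $\psi$. It is positive because $\psi_{\mathcal K}(s)\sim s^2/2$ and $w_0(s)\sim s^2/4$ as $s\downarrow0$. ∎

**A common normalization.** To prove Theorems 4 and 5 together, define a window length $\ell$, a parameter $r$, and a profile $\psi$:

- For Theorem 4, let $\ell=\rho$, $r=1$, and $\psi(s)=s^2/2$.
- For Theorem 5, let $\ell=\sqrt T$, $r=\lim\rho/\sqrt T$, and $\psi=\psi_{\mathcal K}$.

In both cases $\ell\to\infty$ and $\rho/\ell\to r$. Put $\varepsilon=a\ell/\sqrt T$.

For each $T$, translate $\mathcal K$ so that a subgradient of $V_T$ at zero becomes the origin. This subtracts one linear function from all the $V_n$, preserves $0\in\mathcal K$, and ensures that $V_T\ge R_T$.

**Lemma 11 (The opening window).** Fix $A>0$. Uniformly over $0\le t\le A\ell$, we have $0\le V_T-V_{T-t}=O(\varepsilon)$ everywhere, and

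$$V_{T-t}(S)=R_T-\varepsilon\{t/(2\ell)+o(1)\}\qquad\text{uniformly for }\|S\|\le A, \tag{11}$$

$$\max_{\|S\|=s\ell}V_{T-t}(S)=R_T+\varepsilon\ell\{\psi(s)+o(1)\}\qquad\text{uniformly for }0\le s\le A. \tag{12}$$

*Proof.* The first assertion follows from (6).

At $S=0$, (11) follows from Theorem 2 when $t\ge\sqrt\ell$, and from (6) when $t<\sqrt\ell$. The convex function $V_{T-t}-R_{T-t}$ vanishes at zero. By (7) and the first assertion, it is at most $O(\varepsilon)$ on the ball of radius $\sqrt\ell$. Its absolute value is therefore $O(\varepsilon/\sqrt\ell)$ for $\|S\|\le A$. This proves (11).

For (12) it suffices to treat $t=0$. Let $f_T(z)=(V_T(\ell z)-R_T)/(\varepsilon\ell)$. When $\ell=\sqrt T$, the subgradients used for the translation converge to $\nabla\Phi(0)$. Then (12) follows from the definition of $\psi_{\mathcal K}$.

Now let $\ell=o(\sqrt T)$. By (7), $0\le f_T(z)\le C(\ell^{-1}+\|z\|)^2$ for a constant $C$. So every subsequence has a further subsequence converging locally uniformly to a convex $f\ge0$ with $f(0)=0$. By (7) again, $f$ has a Lipschitz gradient. It remains to show that $\max_{\|z\|=s}f(z)=s^2/2$ for every such limit.

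Fix $\tau>0$ and let $m=\lfloor\tau\ell^2\rfloor=o(T)$. Theorem 2 gives

$$\max_M\mathbb Ef_T(z+M_m/\ell)\le f_T(z)+\tau/2+o(1), \tag{13}$$

with equality at $z=0$. The fourth-moment bound justifies passing to the limit in these expectations.

Random signs along a unit vector $e$ give $\mathbb Ef(z+\sqrt\tau Ze)\le f(z)+\tau/2$ for all $\tau>0$. Hence $s\mapsto f(se)$ has second derivative at most one almost everywhere. It follows that $s^2/2-f(se)$ is nonnegative and nondecreasing for $s\ge0$.

Next take the maximizers in (13) at $z=0$, and let $Y$ be a subsequential weak limit of $M_m/\ell$. Then

$$\tau/2=\mathbb Ef(Y)\le\mathbb E\|Y\|^2/2\le\tau/2 .$$

Thus $f(y)=\|y\|^2/2$ for some $y$ with $\|y\|\ge\sqrt\tau$. By the monotonicity just proved, equality also holds at radius $\sqrt\tau$ in the direction of $y$. ∎

## Appendix D: The Matching Bounds

Use the common normalization of Appendix C, and let $\kappa=\kappa(\psi,r)$. In the setting of Theorem 4 this equals $\kappa_0$. Since $\varepsilon/R_T\sim\ell/T$, Theorems 4 and 5 both assert that

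$$\mathcal C_T(\rho)R_T=R_T+(\kappa+o(1))\varepsilon .$$

### D.1 Lower bound

If $\rho=\infty$, restrict the range to $[1,T]$. We may therefore assume that $\rho$ is finite.

Fix $k$ and put $c=R_T+k\varepsilon$. Suppose that, along a subsequence of horizons, a deterministic learner has regret at most $cG$ on the slices $G=1$ and $G=\rho$. We show that $k\ge\kappa$.

Consider a prefix of length $t$ in slice $G$, with sum $S$ and learner's gain $W=\sum_{i\le t}\langle x_i,g_i\rangle$. By (1), it has a continuation in that slice with regret at least $GV_{T-t}(S/G)-W$.

Fix $s>0$ and let $m=\lfloor s\ell\rfloor$. Choose a unit vector $e$ maximizing $V_{T-m}(me)$. Let $x_t$ be the learner's moves on the constant sequence $e,e,\dots$, and put $W_t=\sum_{i\le t}\langle x_i,e\rangle$. Continuing in slice $1$ after round $m$ and using (12) gives

$$W_m\ge V_{T-m}(me)-c=\varepsilon\ell\{\psi(s)+o(1)\}. \tag{14}$$

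Alternatively, the adversary can play $-\rho e$ in a round $t\le m$ and continue in slice $\rho$. This gives

$$\rho V_{T-t}\Big(\Big(\frac{t-1}\rho-1\Big)e\Big)-W_{t-1}+\rho\langle x_t,e\rangle\le\rho c .$$

The argument of $V_{T-t}$ is bounded, so (11) yields

$$W_t\le(1+1/\rho)W_{t-1}+\varepsilon\{k+t/(2\ell)+o(1)\}.$$

Iterating produces a Riemann sum for (4):

$$W_m\le\varepsilon\sum_{t=1}^m(1+1/\rho)^{m-t}\{k+t/(2\ell)+o(1)\}=\varepsilon\ell\{w_k(s)+o(1)\}.$$

Comparison with (14) gives $w_k(s)\ge\psi(s)$. Since $s$ was arbitrary, $k\ge\kappa$. ∎

### D.2 Upper bound

Fix $k>\kappa$ and put $c=R_T+k\varepsilon$. Let $w=w_\kappa$. This function is convex and increasing, and $w\ge\psi$. Let $N=\lceil140\ell\rceil$, and let $\beta\in(0,1)$ be a small constant chosen at the end. Define the convex function

$$H(S)=\max\big\{V_{T-N}(S),\ R_T+\varepsilon\ell\,[w(\|S\|/\ell)-\beta]\big\}.$$

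Set $U_t=P^{N-t}H$ for $t\le N$, and $U_t=V_{T-t}$ for $t>N$. We verify the hypotheses of Theorem 1 for all large $T$.

*Step 1: rounds after $N$.* By (5), $D\le\sqrt8\,a$. Hence

$$D\min(1,24\rho/\sqrt T)\le24D\ell/\sqrt T\le68\varepsilon.$$

By (11), $R_{T-t}\le R_{T-N}=R_T-(70+o(1))\varepsilon$ for $t>N$. Lemma 10 therefore covers all these rounds. It includes round $N+1$, because $H\ge V_{T-N}$.

*Step 2: values near the origin.* Choose $s_0>0$ with $w(s_0)\le\beta/2$. Since $V_{T-N}\ge R_T-O(\varepsilon)$, we have $H=V_{T-N}$ on the ball of radius $s_0\ell$ for large $T$. On any ball of radius $O(\ell)$ we have $H-V_{T-N}=O(\varepsilon\ell)$.

By the fourth-moment bound, a unit martingale with at most $N$ steps ends outside radius $s_0\ell/2$ with probability $O(\ell^{-2})$. Hence, uniformly over $t\le N$ and bounded $S$,

$$U_t(S)\le V_{T-t}(S)+O(\varepsilon/\ell)=R_T-\varepsilon\{t/(2\ell)+o(1)\}. \tag{15}$$

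In particular $U_0(0)\le c$.

*Step 3: values at distance $O(\ell)$.* Uniformly over $t\le N$ and bounded $z$,

$$w(\|z\|)-\beta\ \le\ \frac{U_t(\ell z)-R_T}{\varepsilon\ell}\ \le\ w(\|z\|)+o(1). \tag{16}$$

The lower bound holds because $U_t\ge H$. For $t=N$, the upper bound follows from (12) and $\psi\le w$. It extends to $t<N$ because $w$ is locally Lipschitz, $M_{N-t}/\ell$ is bounded, and $\mathbb E\|M_{N-t}\|/\ell\le\sqrt N/\ell\to0$.

*Step 4: the size of the move.* Fix $1\le t\le N$ and $\|S\|\le t-1$. Put $s=\|S\|/\ell\le t/\ell$. Let $p\ne0$ be a subgradient of $U_t$ at a point $S'\in S+B$. Convexity and (16) give

$$\sqrt\beta\,\ell\|p\|\le U_t\Big(S'+\sqrt\beta\,\ell\frac p{\|p\|}\Big)-U_t(S')\le\varepsilon\ell\{w(s+\sqrt\beta)-w(s)+\beta+o(1)\}.$$

So $U_t$ is Lipschitz on $S+B$ with constant $\varepsilon\{w'(s)+C\sqrt\beta+o(1)\}$, where $C$ depends on neither $\beta$ nor $T$. Apply Lemma 8 to the ball of that radius. Together with (4), it supplies a minimizer $x$ for $PU_t(S)=U_{t-1}(S)$ with

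$$\|x\|\le\varepsilon\{\kappa+s/2+w(s)/r+C\sqrt\beta+o(1)\}. \tag{17}$$

This $x$ satisfies (2).

*Step 5: a change of scale.* Condition (3) is equivalent to

$$U_t(S/\rho+e)-\langle x,e\rangle-c\le\{U_{t-1}(S)-c\}/\rho .$$

The point $S/\rho+e$ is bounded. By (15), (17), and $s\le t/\ell$, the left side is at most

$$\varepsilon\{\kappa-k+w(s)/r+C\sqrt\beta+o(1)\}.$$

By (16), the right side is at least $\varepsilon\{(w(s)-\beta)/r+o(1)\}$. Choose $\beta$ so that $C\sqrt\beta+\beta/r<k-\kappa$. Then (3) holds for all large $T$.

Theorem 1 gives $\mathcal C_T(\rho)R_T\le R_T+k\varepsilon$. Letting $k\downarrow\kappa$ completes the proofs of Theorems 4 and 5. ∎

### D.3 Proof of Corollary 7

Take $\mathcal K=B$ and $\rho=\infty$. The learner of Section D.2 satisfies

$$\|S_T\|\le\sum_t\langle x_t,g_t\rangle+(R_T+a\kappa_{\mathcal K}+o(1))\max_t\|g_t\| .$$

Its moves are bounded. They are Borel functions of the past if Theorem 1 is applied with the admissible point of least norm. Substituting martingale increments and taking expectations proves the upper bound.

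For the lower bound, fix a unit vector $e$, a number $\Lambda>1$, and $m=\lfloor s\sqrt T\rfloor$. Build a martingale as follows. Step by $e$ with probability $\Lambda/(1+\Lambda)$ and by $-\Lambda e$ otherwise, until the first reversal or until $m$ rounds have passed. Then continue with an optimal martingale, at scale $\Lambda$ after a reversal and at scale $1$ otherwise.

As $\Lambda\to\infty$, the expected largest increment tends to $m+1$, and

$$\mathbb E\|M_T\|\to V_{T-m}(me)+\sum_{t=1}^mV_{T-t}(-e).$$

By rotational symmetry and Lemma 11, the ratio of these limits is

$$R_T+a\{\psi_{\mathcal K}(s)/s-s/4\}+o(1).$$

Maximize over $s$. Finally, $R_T=\sqrt T$ for $d\ge2$, and Stirling's formula gives $R_T=\sqrt{2T/\pi}+O(T^{-1/2})$ for $d=1$. ∎
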